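# A Necessary and Sufficient Steplength Condition for the Spectral Dai–Yuan Method without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the self-adjusting property of the spectral Dai–Yuan conjugate gradient method when the line search is replaced by nonincreasing effective steplengths $h_k<2/L$. The objective is strongly convex, with an $L$-Lipschitz gradient, a Lipschitz Hessian and condition number $\kappa$. The results hold from every starting point for quadratics, and from starting points near the minimizer otherwise. Sufficient descent holds at every iteration. Barring finite termination, the iterates converge to the minimizer if and only if a series of alternating products of the $h_k$ diverges. For $h_k=h_1k^{-\nu}$ this means $\nu\le2$, whereas the hybrid HS–DY methods with $h_1<1/L$ require $\nu\le1$. If each steplength is used twice and their sum is at most $1/(10L)$, the method has the optimal complexity $O(\sqrt\kappa\log(1/\tau))$ for relative accuracy $\tau$, however fast the steplengths decay.

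## 1. Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is smooth and has gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A spectral conjugate gradient method for (1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-\frac{g_1}{\delta_1},\qquad d_k=-\frac{g_k}{\delta_k}+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

Here $\delta_k>0$ is a spectral parameter, usually the Barzilai–Borwein quotient $y_{k-1}^Ts_{k-1}/\|s_{k-1}\|^2$ [1]. The spectral Dai–Yuan (DY) and Hestenes–Stiefel (HS) formulas are

$$\beta_k^{\rm SDY}=\frac{\|g_k\|^2}{\delta_k\,y_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm SHS}=\frac{g_k^Ty_{k-1}}{\delta_k\,y_{k-1}^Td_{k-1}}.\tag{3}$$

For $\delta_k\equiv1$, the first gives the DY method [2]. The S-HSDY method uses $\max\{0,\min\{\beta_k^{\rm SDY},\beta_k^{\rm SHS}\}\}$, a spectral form of the hybrid in [3]. The DS-HSDY method of Qiu, Cui, Xue and Yu [4] further replaces $y_{k-1}$ in (3) by a vector $y_{k-1}^*$, obtained by adding a nonnegative multiple of $s_{k-1}$.

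Dai [5] discovered that the DY method is self-adjusting, and [4] states the corresponding property for DS-HSDY. It concerns the quantity

$$\gamma_k=-\frac{\delta_k\,g_k^Td_k}{\|g_k\|^2}.\tag{4}$$

If the directions are downhill and the gradient norms are bounded above and away from zero, then $\gamma_k\ge c/\sqrt k$ for some $c>0$, whatever line search is used. The hypothesis on the gradients excludes every convergent run. Still, the independence from the line search suggests a question. *If the line search is removed, how small can the steplengths be made before the method fails to compensate for them?*

Conjugate gradient methods without line search have been studied before. Sun and Zhang [6] use a steplength formula that contains the length of $d_k$, so the steplength itself does the compensating. Dai [7] considers constant steplengths. Wang and Ye [8] run the Fletcher–Reeves method with a fixed steplength. Their descent theorem covers $K$ iterations for steplengths of order $K^{-2}$, and their accelerated bound for quadratics contains the condition number of the matrix of normalized gradients, which is not bounded in advance. Goujaud, Taylor and Dieuleveut [9] obtain the optimal rate on quadratics when the optimal value is known. We know of no earlier characterization of the diminishing steplengths for which the DY method converges. For steepest descent, the classical condition is that their sum diverges [10].

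We analyze the following method, in exact arithmetic.

**Algorithm 1** (SDY method without line search).

*Data.* Take $x_1\in\mathbb R^n$ and $\delta_1>0$. Put $d_1=-g_1/\delta_1$ and $k:=1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Take $\alpha_k>0$ such that the effective steplength $h_k=\alpha_k/\delta_k$ satisfies $h_k\le h_{k-1}$ when $k\ge2$. Put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Take $\delta_{k+1}>0$ and compute $d_{k+1}$ from (2) with $\beta_{k+1}^{\rm SDY}$. Increase $k$ by one and return to Step 1.

For example, $\alpha_k$ may be any prescribed nonincreasing sequence, with either $\delta_k\equiv1$ or $\delta_{k+1}=\max\{\delta_k,\,y_k^Ts_k/\|s_k\|^2\}$. Each iteration costs one gradient and no function value.

Our answer is expressed through the numbers $\omega_1=\omega_2=1$ and

$$\omega_{2j+1}=\frac{h_2h_4\cdots h_{2j}}{h_1h_3\cdots h_{2j-1}},\qquad \omega_{2j+2}=\frac{h_3h_5\cdots h_{2j+1}}{h_2h_4\cdots h_{2j}}\qquad(j\ge1).\tag{5}$$

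Let $f$ be strongly convex with an $L$-Lipschitz gradient and a Lipschitz Hessian, and let $h_1<2/L$. If $f$ is not quadratic, let $x_1$ be near the minimizer. We prove that a nonterminating run converges to the minimizer exactly when $\sum\omega_k=\infty$. Many summable sequences $h_k$ pass this test, and some that decay arbitrarily fast give the optimal linear rate.

Section 2 proves a self-adjusting property that holds at every iteration and needs no lower bound on the gradients. Section 3 contains the convergence criterion and the optimal rate. Section 4 compares Algorithm 1 with the hybrid methods, and Section 5 concludes the paper.

## 2. Self-Adjusting Property

The following assumption is in force throughout.

**Assumption 1.** The function $f$ is twice differentiable, and there are constants $0<\mu\le L$ and $M\ge0$ such that

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|\qquad\forall x,z\in\mathbb R^n.$$

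For a quadratic we take $M=0$. Let $x^*$ be the minimizer, $\kappa=L/\mu$ and $F_k=2(f(x_k)-f(x^*))$. We use the standard inequalities

$$\|g_k\|^2/L\le F_k\le\|g_k\|^2/\mu,\qquad \mu\|x_k-x^*\|^2\le F_k.\tag{6}$$

We suppose that $g_k\ne0$ for all $k$. Otherwise the run stops at $x^*$, and the estimates of Theorems 4 and 7 hold, with the same proofs, before it stops.

If $g_k^Td_k<0$, then $y_k^Td_k>0$ by strong convexity, and (2) and (3) give the identity $g_{k+1}^Td_{k+1}=\beta_{k+1}^{\rm SDY}g_k^Td_k$ of [2]. Hence all directions are downhill, and we may define

$$a_k=\frac1{\gamma_k},\qquad p_k=\frac{d_k}{-g_k^Td_k},\qquad m_k=\frac{a_k}{\|g_k\|^2},\qquad t_k=\frac{h_k}{m_k},\qquad \theta_k=\frac{h_{k+1}}{h_k}\le1.$$

Let $A_k=\int_0^1\nabla^2f(x_k+us_k)\,du$, so that $y_k=A_ks_k$. Then $a_1=1$, $p_1=-g_1/\|g_1\|^2$, and the method reads

$$s_k=t_kp_k,\qquad a_{k+1}=y_k^Tp_k=t_k\,p_k^TA_kp_k,\qquad p_{k+1}=p_k-m_{k+1}g_{k+1}.\tag{7}$$

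On a quadratic, $a_{k+1}$ is the ratio of the step taken to the exact line search step. Since $g_k^Tp_k=-1$, we have $\|g_k\|\|p_k\|\ge1$, and therefore

$$\|s_k\|\le\frac{a_{k+1}}{\mu\|p_k\|}\le\frac{a_{k+1}\|g_k\|}{\mu}.\tag{8}$$

The error bound for the trapezoidal rule gives

$$\left|2(f(z)-f(x))-(g(x)+g(z))^T(z-x)\right|\le\frac M6\|z-x\|^3.\tag{9}$$

As $\|s_k\|^2\le t_ka_{k+1}/\mu$, it follows that

$$\left|F_k-F_{k+1}-t_k(2-a_{k+1})\right|\le\frac{M\|s_k\|}{6\mu}\,t_ka_{k+1}.\tag{10}$$

The analysis rests on the three quantities

$$H_k=\|g_k\|^2\,p_k^TA_kp_k,\qquad E_k=-g_k^TA_kp_k,\qquad r_k=\frac{g_{k+1}^TA_kg_{k+1}}{\|g_{k+1}\|^2}-\frac{\|A_kp_k\|^2}{p_k^TA_kp_k}.$$

By (7) and the Cauchy–Schwarz inequality,

$$a_ka_{k+1}=h_kH_k,\qquad H_k\ge\mu,\qquad E_k^2\le LH_k,\qquad |r_k|\le L,\qquad H_1=E_1\le L.\tag{11}$$

Finally, put

$$\varepsilon_k=\frac{\|A_{k+1}-A_k\|}{\mu}\le\frac{M}{2\mu}\left(\|s_k\|+\|s_{k+1}\|\right).\tag{12}$$

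**Lemma 2.** *For all $k\ge1$,*

$$\|g_{k+1}\|^2\,p_{k+1}^TA_kp_{k+1}=H_k+a_{k+1}^2r_k,\tag{13}$$

$$|H_{k+1}-H_k-a_{k+1}^2r_k|\le\varepsilon_kH_{k+1},\qquad |E_{k+1}-E_k-a_{k+1}r_k|\le\varepsilon_k\sqrt{LH_{k+1}},\tag{14}$$

$$|a_{k+2}-\theta_ka_k-h_{k+1}a_{k+1}r_k|\le\varepsilon_ka_{k+2}.\tag{15}$$

*Proof.* Abbreviate $g=g_{k+1}$, $p=p_k$, $A=A_k$, $a=a_{k+1}$ and $P=p^TAp$. From $g_k=g-(a/P)Ap$ we get

$$H_k=\|g\|^2P-2a\,g^TAp+a^2\frac{\|Ap\|^2}{P},\qquad E_k=-g^TAp+a\frac{\|Ap\|^2}{P}.$$

From $p_{k+1}=p-ag/\|g\|^2$ we get

$$\|g\|^2p_{k+1}^TAp_{k+1}=\|g\|^2P-2a\,g^TAp+a^2\frac{g^TAg}{\|g\|^2},\qquad -g^TAp_{k+1}=-g^TAp+a\frac{g^TAg}{\|g\|^2}.$$

Subtraction yields (13) and $-g^TAp_{k+1}=E_k+ar_k$. Now replace $A_k$ by $A_{k+1}$ on the left of these two identities. The errors are at most $\varepsilon_k\mu\|g\|^2\|p_{k+1}\|^2$ and $\varepsilon_k\mu\|g\|\|p_{k+1}\|$, which proves (14). Multiplying the first inequality in (14) by $h_{k+1}/a_{k+1}$ gives (15). □

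Fix numbers $\bar h$ and $\gamma$ with

$$0<\bar h<2/L,\qquad 1/2<\gamma<1-\bar hL/4.\tag{16}$$

The letters $C$ and $c$ denote positive constants that depend only on $\mu,L,\bar h,\gamma$ and may change from line to line. Let $T_k=a_1+\dots+a_k\ge1$.

**Lemma 3.** *There is $\varepsilon\in(0,1/10]$, depending only on $\mu,L,\bar h,\gamma$, with the following property. If $h_1\le\bar h$ and $\sum_{k<K}\varepsilon_k\le\varepsilon$, then*

$$a_{k+1}\le1/\gamma,\qquad H_k\le CT_k^{2/3}\qquad(1\le k\le K).\tag{17}$$

*Proof.* We first bound $a_{k+1}$. Define

$$S_k=a_k+a_{k+1}-h_kE_k,\qquad c_k=1-h_kL/4>1/2.$$

By (11), $S_1=1$ and $h_k|E_k|\le\sqrt{h_kLa_ka_{k+1}}$. This square root is at most $a_k+h_kLa_{k+1}/4$, and the same holds with $a_k$ and $a_{k+1}$ exchanged. Hence

$$S_k\ge c_k\max\{a_k,a_{k+1}\}.\tag{18}$$

When (14) and (15) are substituted into $S_{k+1}$, the terms in $r_k$ cancel, leaving

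$$|S_{k+1}-\theta_kS_k-(1-\theta_k)a_{k+1}|\le\varepsilon_k\left(a_{k+2}+\sqrt{2a_{k+1}a_{k+2}}\right)\le5\varepsilon_kS_{k+1}.\tag{19}$$

Since $\theta_kc_k+1-\theta_k=c_{k+1}$, relations (18) and (19) give

$$(1-5\varepsilon_k)\frac{S_{k+1}}{c_{k+1}}\le\frac{S_k}{c_k}.$$

Thus, for $\varepsilon$ small enough and $k\le K$,

$$a_{k+1}\le\frac{S_k}{c_k}\le\frac1{(1-5\varepsilon)(1-\bar hL/4)}\le\frac1\gamma<2.$$

Next we bound the variation of $a_k$ along odd and along even indices. For $k<K$ we have

$$S_k-a_{k+1}\ge a_k-\sqrt{2h_kLa_k}\ge a_k/2-h_kL.$$

Together with (19) and $S_{k+1}\le2$, this yields

$$\tfrac12(1-\theta_k)a_k\le S_k-S_{k+1}+L(h_k-h_{k+1})+10\varepsilon_k.$$

Summation gives $\sum_{k<K}(1-\theta_k)a_k\le8$. Put $v_k=(1-\theta_k)a_k+2\varepsilon_k$. By (15) and $h_{k+1}\le4/H_{k+1}$,

$$|a_{k+2}-a_k|\le v_k+\frac{4La_{k+1}}{H_{k+1}}\quad(k<K),\qquad \sum_{k<K}v_k\le9.\tag{20}$$

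We also need to bound the variation of $r_k$. By (7) and (8), both $\|p_{k+1}-p_k\|/\|p_{k+1}\|$ and $\|g_{k+2}-g_{k+1}\|/\|g_{k+1}\|$ are at most

$$\frac{2\kappa}{\|g_{k+1}\|\|p_{k+1}\|}\le CH_{k+1}^{-1/2}.$$

The number $r_k$ is a Lipschitz function of $A_k$ and of the unit vectors along $g_{k+1}$ and $p_k$. Therefore

$$|r_{k+1}-r_k|\le C\left(\varepsilon_k+H_{k+1}^{-1/2}\right)\qquad(k<K).\tag{21}$$

To bound $H_k$, introduce

$$\varphi(u,w)=\frac{u^2+w^2}{u+w},\qquad \psi(u,w)=w^2-w\varphi(u,w)=\frac{uw(w-u)}{u+w}.$$

Both functions are bounded and Lipschitz on $(0,2]^2$. The first is symmetric and the second is antisymmetric. Their values $\varphi_k,\psi_k$ at $(a_k,a_{k+1})$ therefore satisfy

$$|\varphi_{k+1}-\varphi_k|+|\psi_{k+1}+\psi_k|\le C|a_{k+2}-a_k|,\qquad |\psi_k|\le2a_{k+1}.\tag{22}$$

Let $X_k=H_k-\varphi_kE_k+\frac12\psi_kr_k$, so that $|X_k-H_k|\le C\sqrt{H_k}$. By (14), the difference $X_{k+1}-X_k$ equals

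$$-(\varphi_{k+1}-\varphi_k)E_{k+1}+\tfrac12(\psi_{k+1}+\psi_k)r_{k+1}+\tfrac12\psi_k(r_k-r_{k+1}),$$

up to an error of at most $C\varepsilon_kH_{k+1}$. Using (20)–(22) and $H_{k+1}\ge\mu$, we obtain

$$X_{k+1}-X_k\le C\left(\varepsilon_kH_{k+1}+v_k\sqrt{H_{k+1}}+\frac{a_{k+1}}{\sqrt{H_{k+1}}}\right)\qquad(k<K).\tag{23}$$

Fix $k\le K$, put $\Lambda=LT_k^{2/3}$, and let $H_j$ be the largest of $H_1,\dots,H_k$. There is nothing to prove unless $H_j>\Lambda$. In that case let $i<j$ be the last index before $j$ with $H_i\le\Lambda$, which exists because $H_1\le L$. Summing (23) from $i$ to $j-1$ gives

$$H_j\le\Lambda+C\varepsilon H_j+C\sqrt{H_j}+CT_k/\sqrt\Lambda.$$

Here $C$ does not depend on $\varepsilon$, so we may require $C\varepsilon\le1/4$. Since $C\sqrt{H_j}\le H_j/4+C^2$, the second bound in (17) follows. □

**Theorem 4.** *Let Assumption 1 and (16) hold. There is $\zeta_0>0$, depending only on $\mu,L,\bar h,\gamma$, such that every run of Algorithm 1 with $h_1\le\bar h$ and $M\|g_1\|\le\zeta_0$ satisfies, for all $k$,*

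$$\gamma_k\ge\gamma,\qquad F_{k+1}\le\left(1-\frac{c\,a_{k+1}}{H_k}\right)F_k,\qquad F_k\le F_1e^{-c(T_k^{1/3}-1)}.\tag{24}$$

*Moreover,*

$$\sum_{k\ge1}a_{k+1}\|g_k\|\le C\|g_1\|,\qquad \sum_{k\ge1}\varepsilon_k\le\min\{CM\|g_1\|,\,1/10\}.\tag{25}$$

*If $f$ is quadratic, then $x_1$ is arbitrary and $\gamma_k\ge1-h_1L/4$ for all $k$.*

*Proof.* We show by induction on $K$ that $\sum_{k<K}\varepsilon_k\le\varepsilon$, with $\varepsilon$ from Lemma 3. For $K=1$ the sum is empty. Suppose the bound holds for some $K$, so that (17) is available.

If $k\le K$ and $F_k\le F_1$, then $\|s_k\|\le2\sqrt\kappa\|g_1\|/\mu$ by (6) and (8). For small $\zeta_0$, (10) then gives

$$F_k-F_{k+1}\ge\left(1-\frac1{2\gamma}\right)t_k,\qquad t_k=\frac{a_{k+1}\|g_k\|^2}{H_k}\ge\frac{\mu a_{k+1}}{H_k}F_k.$$

Hence the second inequality in (24) holds successively for $k=1,\dots,K$. By (17) and concavity, $a_{k+1}/H_k\ge c(T_{k+1}^{1/3}-T_k^{1/3})$. So the third inequality in (24) holds for $k\le K+1$. As $T_{k+1}\le3T_k$, it implies

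$$\sum_{k\le K}a_{k+1}\|g_k\|\le C\|g_1\|\int_1^\infty e^{-c(T/3)^{1/3}}dT\le C\|g_1\|.$$

It remains to bound the next step. By (13),

$$t_{K+1}\,p_{K+1}^TA_Kp_{K+1}=\theta_Ka_K+h_{K+1}a_{K+1}r_K\le6.$$

As in (8), this gives $\|s_{K+1}\|\le6\|g_{K+1}\|/\mu\le C\|g_1\|$. Now (8) and (12) yield $\sum_{k\le K}\varepsilon_k\le CM\|g_1\|$, with $C$ independent of $K$. This is at most $\varepsilon$ when $\zeta_0$ is small. The induction is complete, and (24) and (25) follow.

If $M=0$, the condition on $g_1$ is empty. We may then take $\bar h=h_1$ and let $\gamma$ increase to $1-h_1L/4$. □

Given $\bar h$ and $\gamma$, one neighborhood of $x^*$ thus serves for all steplength sequences. The restriction $h_1<2/L$ is needed for monotone decrease, as the first step on $f(x)=Lx^2/2$ shows.

## 3. Convergence

We can now answer the question of Section 1.

**Theorem 5.** *Under the hypotheses of Theorem 4, suppose that $g_k\neq0$ for all $k$. Then $\{x_k\}$ converges, and*

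$$\lim_{k\to\infty}x_k=x^*\quad\Longleftrightarrow\quad\sum_{k\ge1}\omega_k=\infty.\tag{26}$$

*If $\sum\omega_k=\infty$ and $\sum\omega_k^2<\infty$, then, with constants depending on the run,*

$$f(x_k)-f(x^*)=\exp\left(-\Theta(\omega_1+\dots+\omega_k)\right)\qquad(k\to\infty).\tag{27}$$

*Proof.* By (8) and (25), $\sum\|s_k\|<\infty$, so the iterates converge. If $\sum a_k=\infty$, their limit is $x^*$ by (24). On the other hand, (8) gives

$$\|g_{k+1}\|\ge(1-\kappa a_{k+1})\|g_k\|.\tag{28}$$

If $\sum a_k<\infty$, the nonzero gradients therefore stay away from zero. Thus $x_k\to x^*$ if and only if $\sum a_k=\infty$.

Put $b_k=a_k/\omega_k$. From (5) we have $\omega_{k+2}=\theta_k\omega_k$ and $\omega_k\omega_{k+1}=h_k/h_1$. Hence, by (11),

$$b_kb_{k+1}=h_1H_k,\qquad \frac{b_{k+2}}{b_k}=\frac{H_{k+1}}{H_k}.\tag{29}$$

We claim that $b_k$ is bounded above and away from zero whenever $\sum a_k^2<\infty$ or $\sum\omega_k^2<\infty$.

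Suppose first that $\sum a_k^2<\infty$. By (14),

$$|1-H_k/H_{k+1}|\le\varepsilon_k+\kappa a_{k+1}^2.$$

So $\sum|\log(H_{k+1}/H_k)|<\infty$, and the claim follows from (29).

Suppose next that $\sum\omega_k^2<\infty$. Dividing (15) by $\omega_{k+2}$ gives

$$(1-\varepsilon_k)b_{k+2}\le b_k+Lh_1\omega_{k+1}^2b_{k+1},$$

and consequently

$$\max\{b_{k+1},b_{k+2}\}\le\frac{1+2\omega_{k+1}^2}{1-\varepsilon_k}\max\{b_k,b_{k+1}\}.\tag{30}$$

By (25), $b_k$ is bounded above. Then $\sum a_k^2<\infty$, and the first case applies.

A summable positive sequence is square summable. The claim therefore shows that $\sum a_k$ and $\sum\omega_k$ converge or diverge together, which proves (26).

Under the hypotheses of (27), the claim and (29) show that $H_k$ is bounded and that $a_k=\Theta(\omega_k)\to0$. The upper bound in (27) then follows from the second inequality in (24), and the lower bound from (6) and (28). □

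The exclusion of finite termination does not make the necessity in (26) vacuous. Let $\mu<L$ and prescribe steplengths with $\sum\omega_k<\infty$. By (28) and (30), there is an index $k_0$ after which no run on a quadratic satisfying Assumption 1 can terminate. Choose a Hessian $A$ with more than $k_0$ distinct eigenvalues, all represented in $g_1$. Since $g_k=P_k(A)g_1$ for a polynomial with $\deg P_k<k$ and $P_k(0)=1$, this run never terminates.

For regular sequences the criterion takes a simpler form.

**Corollary 6.** *Under the hypotheses of Theorem 5, the condition $\sum\sqrt{h_k}=\infty$ implies $x_k\to x^*$. If the ratios $h_{k+1}/h_k$ are nondecreasing, this condition is also necessary. In particular, for $h_k=h_1k^{-\nu}$ with $\nu>0$, one has $x_k\to x^*$ if and only if $\nu\le2$.*

*Proof.* Sufficiency follows from $\omega_k+\omega_{k+1}\ge2\sqrt{h_k/h_1}$. For necessity, put $\rho_k=\omega_{k+1}/\omega_k$. Then $\rho_1=1$ and $\rho_k\rho_{k+1}=\theta_k$. If $\theta_k$ is nondecreasing, then $\rho_{k+2}\ge\rho_k$, so $\rho_k\ge\theta_1$ for all $k$. Also $\rho_k=\theta_k/\rho_{k+1}\le1/\theta_1$. Hence $\omega_k^2=h_k/(h_1\rho_k)=\Theta(h_k)$. □

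If instead each steplength is used twice, then $\omega_k=1$ for every odd $k$, and (26) gives convergence at any speed of decay. When the sum of the steplengths is small, the rate is also optimal.

**Theorem 7.** *Let Assumption 1 hold. There is $\zeta_1>0$, depending only on $\mu$ and $L$, with the following property. If $M\|g_1\|\le\zeta_1$ and the steplengths of Algorithm 1 satisfy*

$$h_{2j-1}=h_{2j}\quad(j\ge1),\qquad \sum_{k\ge1}h_k\le\frac1{10L},\tag{31}$$

*then, for all $k,N\ge1$,*

$$f(x_{k+2N})-f(x^*)\le\frac{12\kappa}{N^2}\left(f(x_k)-f(x^*)\right).\tag{32}$$

*In particular, at most $2\lceil6\sqrt\kappa\rceil\lceil\log_3(1/\tau)\rceil$ iterations reduce $f-f(x^*)$ by a factor $\tau\in(0,1)$.*

*Proof.* Apply Theorem 4 with $\bar h=1/(10L)$ and $\gamma=3/4$, and write $\zeta=M\|g_1\|$. We take $\zeta_1$ small enough for the finitely many requirements below. Let $\hat a_k=a_k$ for odd $k$ and $\hat a_k=a_{k+1}$ for even $k$.

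We first prove by induction that

$$H_k\le2L,\qquad |\hat a_k-1|\le0.01.\tag{33}$$

This holds for $k=1$. Assume it up to index $k$. For odd $i\le k$, (11) gives $a_{i+1}\le2Lh_i/0.99$. Also $\theta_i=1$, so (15) gives

$$|\hat a_{i+1}-\hat a_i|=|a_{i+2}-a_i|\le Lh_ia_{i+1}+2\varepsilon_i.$$

For even $i$ we have $\hat a_{i+1}=\hat a_i$. The sum of $Lh_i$ over odd $i$ is at most $1/20$. Therefore

$$\sum_{i\le k,\ i\ \rm odd}a_{i+1}\le0.11,\qquad \sum_{i\le k}|\hat a_{i+1}-\hat a_i|\le0.0055+C\zeta\le0.01.\tag{34}$$

This proves the second part of (33) at index $k+1$. Since $a_{i+1}=\hat a_i$ for even $i$, it also gives

$$\sum_{i\le k}|a_{i+1}-\hat a_i|\,a_{i+1}\le1.01\cdot0.11<0.112.\tag{35}$$

By (14), $H_{i+1}\le6L/(1-\varepsilon_i)\le9L$, and so $|E_{i+1}|\le3L$ for $i\le k$. Put $U_i=H_i-\hat a_iE_i$. Then $U_1=0$, and (14) shows that $U_{i+1}-U_i$ equals

$$(a_{i+1}-\hat a_i)a_{i+1}r_i-(\hat a_{i+1}-\hat a_i)E_{i+1},$$

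up to an error of at most $C\varepsilon_i$. By (25), (34) and (35),

$$U_{k+1}\le0.142L+C\zeta\le0.15L.$$

Thus $u=H_{k+1}/L$ satisfies $u-1.01\sqrt u\le0.15$, which forces $u\le2$. Hence (33)–(35) hold for all $k$, and every $a_k$ is at most $1.01$.

Next let $q_k=\|p_k\|^2$, the measure of the size of $d_k$ used in [4, 5]. Since $g_{k+1}^Tp_k=a_{k+1}-1$, (7) gives Dai's recurrence

$$q_{k+1}-q_k=m_{k+1}(2-a_{k+1}).\tag{36}$$

Define $e_k=x_k-x^*$, $W_k=F_kq_k$ and $Z_k=-e_k^Tp_k$. Then $Z_k^2\le W_k/\mu$ by (6). We shall prove that

$$W_k\le2/\mu.\tag{37}$$

From (7),

$$Z_{k+1}-Z_k=m_{k+1}e_{k+1}^Tg_{k+1}-t_kq_k.$$

Both products on the right lie in $[0,a_{k+1}/\mu]$, so $|Z_{k+1}-Z_k|\le a_{k+1}/\mu$. By (9) with $x=x^*$, we have $|F_k-e_k^Tg_k|\le CM\|g_k\|^3$. Insert this estimate at index $k+1$, together with (10) and (36), into

$$W_{k+1}-W_k=F_{k+1}(q_{k+1}-q_k)-q_k(F_k-F_{k+1}).$$

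Using (8) and $\|g_{k+1}\|\le\sqrt\kappa\|g_k\|$, we obtain

$$\left|W_{k+1}-W_k-(2-a_{k+1})(Z_{k+1}-Z_k)\right|\le CMa_{k+1}\|g_k\|.$$

Put $V_i=W_i-(2-\hat a_i)Z_i$. Then $|V_1|=|F_1-e_1^Tg_1|/\|g_1\|^2\le C\zeta$. Moreover, $V_{i+1}-V_i$ equals

$$(\hat a_i-a_{i+1})(Z_{i+1}-Z_i)+(\hat a_{i+1}-\hat a_i)Z_{i+1},$$

up to errors whose absolute values sum to at most $C\zeta$, by (25).

Now $W_1\le1/\mu$. If (37) holds up to index $k$, then $|Z_{i+1}|\le(\sqrt2+1.01)/\mu\le3/\mu$ for $i\le k$. By (34) and (35),

$$V_{k+1}\le0.142/\mu+C\zeta\le0.15/\mu.$$

So $u=\mu W_{k+1}$ again satisfies $u-1.01\sqrt u\le0.15$, and (37) follows by induction.

Finally, let $i$ be even and $P=p_i^TA_ip_i$. By (7) and (33),

$$\|g_{i+1}\|\sqrt P\le\sqrt{H_i}+a_{i+1}\sqrt L\le2.425\sqrt L.$$

Since $t_im_{i+1}=a_{i+1}^2/(\|g_{i+1}\|^2P)$ and $|a_{i+1}-1|\le0.01$, relations (10) and (36) yield

$$(F_i-F_{i+1})(q_{i+1}-q_i)\ge(1-C\zeta)\frac{a_{i+1}^2(2-a_{i+1})^2}{2.425^2L}\ge\frac1{6L}.$$

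Exactly $N$ of the indices $k,\dots,k+2N-1$ are even. As $F_i$ decreases and $q_i$ increases, the Cauchy–Schwarz inequality and (37) give

$$\frac{N^2}{6L}\le F_k\,q_{k+2N}\le\frac{2F_k}{\mu F_{k+2N}}.$$

This is (32). For $N=\lceil6\sqrt\kappa\rceil$, the factor in (32) is at most $1/3$. □

The order $\sqrt\kappa\log(1/\tau)$ is optimal for first-order methods on quadratics of large dimension [11]. Accelerated gradient methods attain it globally on strongly convex functions [12]. Theorem 7 attains it, locally when $f$ is not quadratic, with an unmodified DY formula and summable steplengths. The method uses no restart and no estimate of $\mu$.

The proof also shows how the method compensates. Each odd step is short and measures the curvature along the current direction. The denominator of $\beta^{\rm SDY}$ then scales the next direction, and on a quadratic the even step falls within one percent of the exact line search step. Møller's method [13] makes such a finite difference measurement by design, whereas here it comes from formula (3) alone.

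## 4. Comparison with the Hybrid Methods

The truncation by $\beta^{\rm SHS}$ removes this compensation.

**Proposition 8.** *Let Assumption 1 hold, and run S-HSDY or DS-HSDY without line search from any $x_1\ne x^*$, with any $\delta_k>0$ and $0<h_k<1/L$. Then $\beta_k=0$ for all $k\ge2$, and $x_k\to x^*$ if and only if $\sum h_k=\infty$.*

*Proof.* If $d_k=-g_k/\delta_k$, then $g_{k+1}=(I-h_kA_k)g_k$. Hence

$$g_{k+1}^Ts_k=-h_kg_k^T(I-h_kA_k)g_k<0,\qquad g_{k+1}^Ty_k=-h_kg_k^T(I-h_kA_k)A_kg_k<0.$$

It follows that $g_{k+1}^Ty_k^*<0$, while $d_k^Ty_k^*\ge d_k^Ty_k>0$. So $\beta_{k+1}=0$ for both methods, and by induction they coincide with steepest descent. The criterion now follows from

$$(1-h_kL)\|g_k\|\le\|g_{k+1}\|\le(1-h_k\mu)\|g_k\|.\qquad\square$$

Table 1 collects consequences of the results above. Its last two sequences differ by a factor of at most $\sqrt2$, yet one fails and the other has the optimal rate.

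**Table 1.** Proved behavior of $f(x_k)-f(x^*)$ on nonterminating runs with $h_1<1/L$ and $M\|g_1\|$ sufficiently small.

| $h_k$ | S-HSDY and DS-HSDY | Algorithm 1 |
|---|---|---|
| $h_1k^{-\nu}$, $0<\nu\le1$ | tends to $0$ | tends to $0$ |
| $h_1k^{-\nu}$, $1<\nu<2$ | positive limit | $\exp(-\Theta(k^{1-\nu/2}))$ |
| $h_1k^{-2}$ | positive limit | $k^{-\Theta(1)}$ |
| $h_1k^{-\nu}$, $\nu>2$ | positive limit | positive limit |
| $2^{-k/2}/(20L)$ | positive limit | positive limit |
| $2^{-\lceil k/2\rceil}/(20L)$ | positive limit | linear rate (32) |

The monotonicity of $h_k$ in Algorithm 1 cannot be dropped, however small the steplengths are. Take $f(x)=x^2/8$ on $\mathbb R$, $\alpha_k\equiv\alpha\in(0,1]$ and $\delta_1=1$. For $k\ge2$, use the unsafeguarded Barzilai–Borwein value $\delta_k=1/4$. The effective steplength then increases once, from $\alpha$ to $4\alpha$. In one dimension $H_k=1/4$ and $g_{k+1}=(1-a_{k+1})g_k$. By (11), $a_{2j}=\alpha/4$ and $a_{2j+1}=4$ for $j\ge1$. Hence $|g_{k+2}|=3(1-\alpha/4)|g_k|$, and the SDY iterates diverge from every $x_1\ne0$.

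## 5. Conclusion

For nonincreasing effective steplengths below $2/L$, the SDY method has sufficient descent at every iteration, and a nonterminating run converges to the minimizer exactly when $\sum\omega_k=\infty$. Paired steplengths with a small sum give the optimal linear rate. These results are global for strictly convex quadratics and local for the other functions satisfying Assumption 1. With effective steplengths below $1/L$, the hybrid methods reduce to steepest descent.

The analysis assumes exact arithmetic. Very small steplengths cause cancellation in $y_k$, and we have not studied that effect. We also leave open which diminishing steplengths give convergence with the unsafeguarded Barzilai–Borwein parameter.
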